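# Learning the Full Class of Regular Languages of Infinite Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Assumptions about linear-time liveness can be learned because an ω-regular language is determined by a finite description of its lassos. For branching time, query learning has reached only small subclasses. We show that lassos also determine every regular language of infinite trees, provided their letters are contexts with arbitrarily many holes. If Arnold's congruence on such contexts has $N$ classes, the language is determined by a table with $O(|\Sigma|N^2)$ entries. From this we obtain an algorithm that learns an *arbitrary* regular language of infinite trees with fewer than $N$ equivalence queries and polynomially many membership queries. A second algorithm runs in polynomial time when the teacher behaves like a model checker. It learns every simulation-closed regular language from membership and equivalence queries, and every regular language from subset and equivalence queries, in time polynomial in the corresponding index.

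## 1 Introduction

Assume-guarantee reasoning proves a property $P$ of a system $M_1\|M_2$ without building the system, by the rule

$$\frac{M_2\models A\qquad M_1\|A\models P}{M_1\|M_2\models P}.$$

Cobleigh, Giannakopoulou, and Păsăreanu [11] found the assumption $A$ with Angluin's algorithm $L^*$ [2]. Their learner asks *membership queries* about single behaviors and *equivalence queries* about conjectured automata, and a model checker answers both.

The method has been extended in two directions. Chaki *et al.* [10] treated branching-time safety by learning languages of finite trees. Farzan *et al.* [13] treated linear-time liveness by learning all ω-regular languages. Properties of CTL, CTL\*, and the μ-calculus combine branching with liveness. Their assumptions are regular languages of *infinite trees*, which are the subject of this paper.

The algorithm of [13] rests on a theorem of Calbrix, Nivat, and Podelski [9]: an ω-regular language $W$ is determined by the regular language $W_\$=\{v\$w\mid vw^\omega\in W\}$. The tree counterpart of the lasso $vw^\omega$ is an arbitrary finite graph. Terms for finite graphs use an unbounded supply of recursion variables, so there is no evident finite signature over which to run $L^*$.

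The algebraic theory has met the same obstacle. Syntactic algebras for infinite trees exist [5, 8], but they have infinitely many sorts or operations, and they are made finite objects by describing their products with automata or formulas. Finding an adequate notion of finite algebra has been a recognized problem [6, 7].

To our knowledge, the strongest learning result for infinite trees is due to Angluin, Antonopoulos, and Fisman [3]. They learn languages of the form "all branches lie in $W$", where $W$ is accepted by a weak deterministic automaton. They also report that an earlier claimed algorithm for regular ω-trees is incorrect.

We measure a tree language by its *index* $N$, the number of classes of Arnold's congruence [4] on regular contexts. We prove three results.

1. **Every regular language of infinite trees is determined by its lasso table** (Theorem 4). The table records how classes multiply, how letters act on them, and which lassos are accepted. It is decidable whether a given table belongs to a regular language.
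2. **Every such language is learnable with fewer than $N$ equivalence queries and $O(|\Sigma|N^3\log N)$ membership queries** (Theorem 5). All conjectures are regular languages of index at most $N$. This theorem bounds the number of queries only, and not their size or the running time.
3. **With a model-checking teacher, learning takes polynomial time** (Theorem 6). Such a teacher accepts hierarchical graphs as queries, and it returns a wrongly accepted tree together with an accepting run. Membership and equivalence queries then suffice for simulation-closed languages, including all properties of ACTL\* and of the universal μ-calculus. For an arbitrary regular language we use subset queries, and the index is taken over nondeterministic contexts.

Like the size of the automaton for $W_\$$, the index can be much larger than a smallest automaton for the language. Our bounds therefore do not subsume those of [3].

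The closest earlier work is by Colcombet, Doumane, and Kuperberg [12]. They prove that a set of regular trees is regular if it is recognized by an algebra that is finite in arities zero and one. We take three ideas from their proof: cutting a graph at a vertex into unary pieces, replacing a vertex by a sum of unary contexts built from a maximal safe set (Lemma 5), and the exchange argument of Appendix A.2. Their construction passes to a larger algebra of nondeterministic systems. Theorem 4 shows that the original unary classes already carry all the information. To our knowledge, this theorem and both learning theorems are new.

## 2 Preliminaries

Let $\Sigma$ be a finite alphabet. A *tree* is a full infinite binary tree labeled by $\Sigma$. In a *context*, each node either carries a letter and has two children, or is a leaf, called a *hole*. A context may have infinitely many holes or none. A tree or context is *regular* if it has finitely many distinct subtrees. **All contexts in this paper are regular.** Thus the contexts without holes are the regular trees.

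The context consisting of a single hole is written $1$. All other contexts are *proper*. We write $a(c,d)$ for the context with root $a$ and subtrees $c,d$. The product $cd$ puts a copy of $d$ in every hole of $c$. It is associative, and $a(c,d)f=a(cf,df)$.

An infinite product of proper contexts is a tree. For proper $c$, the tree $c^\omega$ is the unique $t$ with $t=ct$. In $u\,a(c,d)^\omega$ the exponent applies to $a(c,d)$. We also define contexts by guarded equations such as $e=a(1,ce)$. Such an equation has a unique solution, which is regular.

A set of trees is a *regular language* if it is accepted by a nondeterministic parity tree automaton or, equivalently, is definable in monadic second-order logic.

**Theorem 1.** *(Rabin; see [15]) Regular languages are effectively closed under Boolean operations and projection. Emptiness is decidable, and a regular tree can be computed in every nonempty regular language. In particular, regular languages with the same regular trees are equal.*

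For a language $L$ and proper contexts $c,d$, put $c\sim_L d$ if

$$u(cw)^\omega\in L\iff u(dw)^\omega\in L\qquad\text{for all contexts }u,w.$$

A pair $(u,w)$ is an *experiment*. The context $1$ forms a class by itself. The *index* of $L$ is the number of classes, including that of $1$.

**Theorem 2.** *(cf. Bojańczyk and Idziaszek [8]) A regular language has finite index. From an automaton one can compute representatives of all classes, decide $\sim_L$, and find an experiment separating two inequivalent contexts.*

We recall the reason. The *type* of $c$ is the set of pairs $(q,Z)$ such that some run on $c$ from state $q$ is accepting on all infinite branches and reaches every hole with a pair (state, most significant priority seen) in $Z$. Proper contexts of the same type are interchangeable in accepting runs. There are finitely many types, and each is a regular property, so Theorem 1 supplies representatives.

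**Theorem 3.** *(Calbrix, Nivat, and Podelski [9]; Farzan et al. [13]) Let $S$ be a finite alphabet, and let $R\subseteq S^*\$S^+$ be accepted by a DFA with $n$ states. Suppose that membership of $v\$w$ in $R$ depends only on $vw^\omega$. Then $R=W_\$$ for an ω-regular language $W$. This language can be learned from membership queries and at most $n$ equivalence queries. The conjectures are Büchi automata of size polynomial in $n$ and $|S|$. The time is polynomial in $n$, $|S|$, and the length of the longest counterexample.*

The bounds follow from Angluin's analysis [2] applied to the algorithm of [13].

## 3 Regular Trees and Lassos

Fix a regular language $L$ of index $N$, and write $\sim$ for $\sim_L$.

**Definition 1.** A *graph* $G$ has finitely many vertices, one of which is its root. A *branching* vertex $v$ has a letter $a$ and two successors $v_1,v_2$. A *linear* vertex $v$ has a proper context $e$ as its label and one successor $v_1$. The equations $[v]=a([v_1],[v_2])$ and $[v]=e[v_1]$ assign a tree to each vertex, and $[G]$ is the tree of the root. A graph is *plain* if all its vertices are branching, and a *lasso* if all are linear.

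Every regular tree is denoted by a plain graph.

Fix a vertex $v$. For each vertex $w$, let $\langle w\rangle$ be the context obtained by unfolding $G$ from $w$ and stopping with a hole whenever $v$ is reached. In particular $\langle v\rangle=1$. The *pieces* of $G$ at $v$ are $c_0=\langle\text{root}\rangle$ and $c_i=\langle v_i\rangle$.

**Lemma 1.** *If $v$ is branching with letter $a$, then $[G]=c_0\,a(c_1,c_2)^\omega$. If $v$ is linear with label $e$, then $[G]=c_0(ec_1)^\omega$.*

*Proof.* We have $[w]=\langle w\rangle[v]$ for all $w$. Hence $[G]=c_0[v]$, and $[v]=a(c_1,c_2)[v]$ or $[v]=ec_1[v]$, respectively. □

**Lemma 2.** *Replacing the labels of linear vertices by equivalent contexts does not change whether $[G]\in L$. Consequently, the classes of $c$ and $d$ determine the classes of $cd$ and $a(c,d)$. For proper $d$, they also determine whether $cd^\omega\in L$.*

*Proof.* Replace one label at a time, using Lemma 1 and the definition of $\sim$. For the consequences, the trees $u(cdw)^\omega$, $u(a(c,d)w)^\omega$, and $cd^\omega$ are denoted by graphs in which $c$ and $d$, when proper, label linear vertices. □

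For a branching vertex $v$, a direction $i\in\{1,2\}$, and a proper context $e$, let $G[v\leftarrow(i,e)]$ be the graph in which $v$ has been made linear, with label $e$ and successor $v_i$. It denotes $c_0(ec_i)^\omega$. The next lemma says that these simpler graphs together decide whether $[G]\in L$.

**Lemma 3.** *Let $c_0,c_1,c_2,d_0,d_1,d_2$ be contexts such that*

$$c_0(ec_i)^\omega\in L\iff d_0(ed_i)^\omega\in L\qquad\text{for all proper }e\text{ and }i=1,2.\tag{1}$$

*Then $c_0\,a(c_1,c_2)^\omega\in L\iff d_0\,a(d_1,d_2)^\omega\in L$ for every letter $a$.*

*Proof.* Define contexts by $e=a(1,c_2e)$ and $e'=a(d_1e',1)$. For any context $f$, the tree $t=(ef)^\omega$ satisfies

$$t=eft=a(ft,c_2eft)=a(f,c_2)t.$$

So $(ef)^\omega=a(f,c_2)^\omega$. Symmetrically, $(e'f)^\omega=a(d_1,f)^\omega$. Put $s=a(d_1,c_2)^\omega$. Since $s$ has no holes, $(sf)^\omega=s$ for every $f$.

Write $\equiv$ between trees that are both in $L$ or both outside it. Applying (1) to $e$, then to $s$, then to $e'$, gives

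$$
\begin{aligned}
c_0\,a(c_1,c_2)^\omega=c_0(ec_1)^\omega&\equiv d_0(ed_1)^\omega=d_0s\\
&\equiv c_0s=c_0(e'c_2)^\omega\\
&\equiv d_0(e'd_2)^\omega=d_0\,a(d_1,d_2)^\omega.\qquad\square
\end{aligned}
$$

The contexts $e$ and $e'$ generally have infinitely many holes. This is why we allow such contexts.

**Definition 2.** The *lasso table* of $L$ consists of the set $M$ of classes, the product $M^2\to M$, the map $a:M^2\to M$ of each letter, and the set

$$\mathit{Acc}=\{(u,e)\in M^2\mid e\ne1,\ ue^\omega\in L\}.$$

The table is well defined by Lemma 2 and computable by Theorem 2.

**Theorem 4.** *Regular languages with isomorphic lasso tables are equal. Given the table of $L$ and a plain graph $G$, one can decide in polynomial space whether $[G]\in L$.*

*Proof.* We give a recursive procedure that consults only the table. It works on graphs whose linear vertices are labeled by classes, which is meaningful by Lemma 2.

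If $G$ is a lasso, multiply the labels on the path from the root to the cycle, multiply the labels around the cycle, and look up the resulting pair in $\mathit{Acc}$.

Otherwise choose a branching vertex $v$, with letter $a$, and proceed as follows.

1. Recursively decide whether $G[v\leftarrow(i,e)]$ denotes a tree of $L$, for $i=1,2$ and every proper class $e$.
2. Find $d_0,d_1,d_2\in M$ such that, for all $i$ and $e$, the answer is positive exactly when $(d_0,ed_i)\in\mathit{Acc}$.
3. Accept if and only if $(d_0,a(d_1,d_2))\in\mathit{Acc}$.

The graphs in step 1 have fewer branching vertices, so their answers are correct by induction. Step 2 succeeds, because the classes of the pieces $c_0,c_1,c_2$ at $v$ qualify. Representatives of any triple that qualifies satisfy (1). Hence step 3 is correct by Lemmas 1 and 3.

The recursion depth is at most $|G|$, and each level stores $O(N)$ answers. Languages with isomorphic tables receive the same answer on every plain graph, so they are equal by Theorem 1. □

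Counting tables gives the following bound.

**Corollary 1.** *There are at most $2^{O(|\Sigma|B^2\log B)}$ regular languages of index at most $B$.*

A table need not belong to a language, just as a regular subset of $S^*\$S^+$ need not have the form $W_\$$. This can be tested.

**Proposition 1.** *Given $\Sigma$ and $B$, one can compute a list of automata containing exactly one for each regular language of index at most $B$. Hence one can decide whether a given table is the lasso table of a regular language, and if so compute an automaton for that language.*

*Proof.* See Appendix A.2. □

*Example 1.* Let $\Sigma=\{a,b\}$, and let $L$ say that every subtree contains an $a$. This is the CTL property $\mathbf{AG}\,\mathbf{EF}\,a$, which is not a condition on single branches. Call a node of a context *dead* if its subtree contains neither an $a$ nor a hole. Besides $1$ there are four classes:

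- $\bot$: some node is dead;
- $\top$: there is no dead node and no hole;
- $\alpha$: there is no dead node, there is a hole, and $a$ occurs;
- $\beta$: there is no dead node, there is a hole, and $a$ does not occur.

A pair $(u,e)$ is in $\mathit{Acc}$ when $u=\top$, or when $u\in\{1,\alpha,\beta\}$ and $e\in\{\top,\alpha\}$.

Let $G$ be a single $b$-vertex with two self-loops. In step 1, both directions give a positive answer exactly for $e\in\{\top,\alpha\}$. Step 2 may choose $(1,\beta,\beta)$, although the true pieces are $(1,1,1)$. Since $b(\beta,\beta)=\beta$, step 3 correctly rejects.

## 4 Learning Regular Tree Languages

In this section the teacher is Angluin's minimally adequate teacher. A membership query asks whether a regular tree is in $L$. An equivalence query presents a parity tree automaton. If the automaton does not recognize $L$, the teacher returns a regular tree on which it errs.

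**Theorem 5.** *There is an algorithm that learns every regular language $L$ of infinite trees with at most $N-1$ equivalence queries and $O(|\Sigma|N^3\log N)$ membership queries, where $N$ is the index of $L$. The algorithm is not given $N$. Every conjecture is a regular language of index at most $N$.*

Call a regular language *consistent* if it agrees with all membership answers and counterexamples received so far. The learner keeps a set $R$ of proper contexts and a set $E$ of experiments, with $|E|<|R|$. The *row* of a proper context $c$ records whether $u(cw)^\omega\in L$ for each $(u,w)\in E$. Members of $R$ have distinct rows.

Initially $R$ contains one arbitrary proper context and $E$ is empty. A counter $B$ starts at $2$. The learner repeats three steps.

**Filling the Table:** For all $r,r'\in R\cup\{1\}$ and all letters $a$, ask for the row of $a(r,r')$. If $r'\ne1$, also ask for the row of $rr'$ and whether $r(r')^\omega\in L$. No query is asked twice.

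**Equivalence Query:** If some consistent language has index $|R|+1$, conjecture it. Stop if the teacher agrees, and otherwise record the counterexample.

**Finding a New Class:** Here we use the majority technique of Hellerstein *et al.* [14].

1. Let $V$ be the set of consistent languages of index at most $B$. Double $B$ until $V$ is nonempty. Let $K$ be the set of trees that belong to more than half of the members of $V$.
2. Compute a proper context $c$ that is not $\sim_K$-equivalent to any member of $R$.
3. With respect to $K$, at most one $r\in R$ has the same row as $c$. If there is one, let $E'$ be $E$ together with an experiment that separates $c$ from $r$ in $K$. Otherwise let $E'=E$.
4. Ask for the row of $c$ on $E'$, and for the new entry of $r$ if there is one. If all answers agree with $K$, add $c$ to $R$, replace $E$ by $E'$, and return to filling the table. Otherwise go back to step 1.

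*Proof of Theorem 5.* Once the table is filled, the members of $R$ are pairwise inequivalent in every consistent language. Such a language therefore has index at least $|R|+1$. If its index is exactly $|R|+1$, then $R$ represents all its proper classes, and rows identify classes. The recorded answers then determine its lasso table. By Theorem 4, at most one consistent language has index $|R|+1$.

Thus, when the search for a new class begins, every consistent language has index greater than $|R|+1$. The majority $K$ is regular by Theorem 1 and Corollary 1. It is consistent because all members of $V$ are. So the context $c$ exists. All steps are effective by Theorem 2 and Proposition 1.

If step 4 succeeds, the rows of $R\cup\{c\}$ on $E'$ are distinct with respect to $L$. Hence $|R|\le N-1$ throughout. There is at most one equivalence query for each value of $|R|$, and its conjecture has index $|R|+1\le N$.

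If step 4 fails, at least half of $V$ becomes inconsistent. By Corollary 1, this happens $O(|\Sigma|B^2\log B)$ times for each value of $B$. Once $B\ge N$, the set $V$ always contains $L$, so $B<2N$ throughout. There are therefore $O(|\Sigma|N^2\log N)$ executions of step 4, each with at most $N$ queries. Filling the table takes $O(|\Sigma|N^3)$ queries in total. □

## 5 Learning in Polynomial Time

The systems that a model checker examines are nondeterministic. In this section we use nondeterministic queries to avoid the exhaustive searches of Section 4.

Let $\Sigma_+=\Sigma\cup\{+\}$, where the new letter is written infix and stands for choice. A *summand* of a tree is a subtree reached from the root by passing through zero or more $+$-nodes. Finite sums are always nonempty and may be bracketed in any way.

**Definition 3.** A relation $\mathcal R$ on trees over $\Sigma_+$ is a *simulation* if, whenever $s\mathrel{\mathcal R}t$ and $s$ has a summand $a(s_1,s_2)$ with $a\in\Sigma$, the tree $t$ has a summand $a(t_1,t_2)$ with $s_1\mathrel{\mathcal R}t_1$ and $s_2\mathrel{\mathcal R}t_2$. The largest simulation is a preorder, written $\preceq$. A language $U$ is *simulation-closed* if $s\preceq t\in U$ implies $s\in U$.

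Simulation-closed regular languages arise in two ways.

- *Universal properties.* Encode a Kripke state with label $a$ as $a(z,z)$, where $z$ is the sum of its successors. Conversely, read any tree as a Kripke structure by ignoring the second children of $\Sigma$-nodes. Every formula of ACTL\* or of the universal μ-calculus then defines a simulation-closed regular language.
- *Subset queries.* For any regular $L$ over $\Sigma$, let
$$L^\forall=\{t\mid\text{every tree }s\preceq t\text{ over }\Sigma\text{ is in }L\}.$$
This language is simulation-closed, and its trees over $\Sigma$ are exactly those of $L$. It is also regular. An automaton for its complement runs an automaton for the complement of $L$, chooses one child at each $+$-node, and may not pass through $+$-nodes forever. A graph over $\Sigma_+$ can be read as a nondeterministic automaton without an acceptance condition. A membership query to $L^\forall$ asks whether all trees of this automaton lie in $L$. We call it a *subset query* for $L$.

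We treat both cases together. Fix a simulation-closed regular language $U$ and an alphabet $\Gamma\subseteq\Sigma_+$. The target is the set $L$ of trees of $U$ over $\Gamma$. In the rest of this section, equivalence of contexts means $\sim_U$, and $N$ is the index of $U$.

**Definition 4.** A *rule automaton* consists of a finite alphabet $S$, a set $\Delta\subseteq\Gamma\times S^3$ of *rules*, and a Büchi word automaton $\mathcal B$ over $S$. A *run* assigns to each node $p$ of a tree a rule $(a,u(p),e_1(p),e_2(p))$, where $a$ is the letter at $p$.

An infinite downward path $p_0p_1\cdots$ with directions $i_0i_1\cdots$ spells the word $\pi=e_{i_0}(p_0)e_{i_1}(p_1)\cdots$. The *traces* of the run are all the words $u(p_0)\pi$, together with the words $\pi$ for which $p_0$ is the root. The run is *accepting* if $\mathcal B$ accepts none of its traces.

The existence of an accepting run is expressible in monadic second-order logic, so every rule automaton recognizes a regular language. A *run on a plain graph* assigns rules to its vertices, and so induces a run on its unfolding.

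**Membership Queries:** A query is a graph $G$ over $\Sigma_+$, and the answer says whether $[G]\in U$. Linear vertices carry names of contexts. Each name is defined by a graph with holes that may use earlier names. Queries are thus hierarchical state machines with one entry and one exit [1]. Their flat versions may be exponentially larger.

**Equivalence Queries:** A query is a rule automaton. A *positive* counterexample is a plain graph whose tree is in $L$ but is rejected. A *negative* counterexample is a plain graph whose tree is not in $L$, together with an accepting run on that graph. If the conjecture accepts too much, such a graph exists: apply Theorem 1 to the regular set of accepting runs on trees outside $L$. This is the witness that the usual inclusion test by a product automaton produces. We assume that all vertices of a counterexample are reachable.

**Theorem 6.** *With these queries, a rule automaton for $L$ can be learned in time polynomial in $N$, $|\Sigma|$, and the size $m$ of the largest counterexample. There are $O(N^3)$ equivalence queries, and every conjecture has size polynomial in $N$ and $|\Sigma|$. In particular:*

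*(a) every simulation-closed regular language is learnable from membership and equivalence queries in time polynomial in its index, $|\Sigma|$, and $m$;*

*(b) every regular language $L$ is learnable from subset and equivalence queries in time polynomial in the index of $L^\forall$, $|\Sigma|$, and $m$.*

The letters of $S$ will be names of proper contexts. Call a tuple $(a,u,e_1,e_2)$ *sound* for contexts $q_0,q_1,q_2$ if

$$q_0(e_1q_1)^\omega\in U\ \text{ and }\ u(e_2q_2)^\omega\in U\quad\Longrightarrow\quad q_0\,a(q_1,q_2)^\omega\in U.\tag{2}$$

It is *sound on* a set $Q$ if this holds for all $q_0,q_1,q_2\in Q$. By Lemma 2, condition (2) depends only on the classes of the contexts involved.

We need two facts about simulation, followed by a way of producing sound rules.

**Lemma 4.** *(i) For $i=1,2$, let $X_i$ be a finite nonempty set of contexts, and let $C_i$ be a sum in which each member of $X_i$ occurs. Let $a\in\Sigma_+$. Let $Z$ be a set of trees, each of which is a finite sum of trees $a(s_1,s_2)$, where each $s_i$ is a finite sum of trees $cz$ with $c\in X_i$ and $z\in Z$. Then $fz\preceq f\,a(C_1,C_2)^\omega$ for all contexts $f$ and all $z\in Z$.*

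*(ii) Suppose that the vertices of a plain graph carry trees $t_v$ and proper contexts $e_1(v),e_2(v)$, with $t_v=e_1(v)t_{v_1}+e_2(v)t_{v_2}$. Let $s$ be the product of the word spelled by an infinite path from $v$. Then $fs\preceq ft_v$ for every context $f$.*

*Proof.* See Appendix A.1. □

For a singleton $Z$, part (i) shows that dropping terms from $C_1$ or $C_2$ makes $f\,a(C_1,C_2)^\omega$ smaller with respect to $\preceq$. We call this *monotonicity*.

**Lemma 5.** *Suppose that $c_0\,a(c_1,c_2)^\omega\in U$, and let $Q$ be a finite set of contexts. With $|Q|$ membership queries one can construct proper contexts $u,e_1,e_2$ such that $(a,u,e_1,e_2)$ is sound on $Q$ and*

$$(c_0+u)(e_1c_1+e_2c_2)^\omega\in U.\tag{3}$$

*Proof.* Start with $C=c_2$ and $X=\{c_2\}$. For each $q\in Q$ in turn, ask whether $c_0\,a(c_1,q+C)^\omega\in U$. If so, replace $C$ by $q+C$ and add $q$ to $X$. At the end, $c_0\,a(c_1,C)^\omega\in U$. By monotonicity, a context that was refused would still be refused. So, for the final $C$ and every $q\in Q$,

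$$c_0\,a(c_1,q+C)^\omega\in U\quad\Longrightarrow\quad q\in X.\tag{4}$$

Define

$$u=c_0+c_0,\qquad e_1=a(1,Ce_1),\qquad e_2=a(c_1e_2,\,1+Ce_2).$$

The sum in $u$ serves only to make it proper. The calculation in Lemma 3 gives, for every context $q$,

$$(e_1q)^\omega=a(q,C)^\omega,\qquad(e_2q)^\omega=a(c_1,q+C)^\omega.$$

Assume the premises of (2) for $q_0,q_1,q_2\in Q$. Since $c_0s\preceq us$ for every tree $s$, the second premise and (4) give $q_2\in X$. Monotonicity and the first premise then give

$$q_0\,a(q_1,q_2)^\omega\preceq q_0\,a(q_1,C)^\omega\in U.$$

This proves soundness.

For (3), put $z=(e_1c_1+e_2c_2)^\omega$ and $y_i=e_ic_iz$. Then

$$z=y_1+y_2,\qquad y_1=a(c_1z,Cy_1),\qquad y_2=a(c_1y_2,\,c_2z+Cy_2).$$

Apply Lemma 4(i) with $X_1=\{c_1\}$, $X_2=X$, and $Z=\{z,y_1,y_2\}$. It gives $c_0z\preceq c_0\,a(c_1,C)^\omega\in U$. The tree in (3) is a sum of three copies of $c_0z$, so it is simulated by $c_0z$ and belongs to $U$. □

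**The Algorithm:** The learner keeps a finite set $S$ of proper contexts, initially any singleton. It works in *phases*, during each of which $S$ is fixed.

At the start of a phase, it uses membership queries to compute the set $\Delta$ of all tuples in $\Gamma\times S^3$ that are sound on $S\cup\{1\}$.

Consider the words $v\$w$ over $S$ for which the product of $vw^\omega$ is *not* in $U$. By Lemma 2, they are accepted by a DFA with at most $N^2+N+1$ states, which stores the classes of the products of $v$ and $w$. By Theorem 3, these words form $W_\$$ for an ω-regular language $W$. The learner starts a copy of the algorithm of [13] on $W$. We call this copy the *word learner*. Its membership queries are answered by membership queries on lassos.

When the word learner conjectures $\mathcal B$, the learner conjectures $(S,\Delta,\mathcal B)$. A counterexample $G$ is processed in one of two ways.

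- *The graph $G$ is a negative counterexample.* We make its vertices linear one at a time, keeping the denoted tree outside $U$. Let $v$ be a remaining branching vertex, let $(a,u,e_1,e_2)$ be its rule in the given run, and let $c_0,c_1,c_2$ be the pieces at $v$ of the current graph $G'$. Query two graphs. The first is $G'[v\leftarrow(1,e_1)]$. The second is $G'[v\leftarrow(2,e_2)]$ with a new root, which is linear with label $u$ and successor $v$. If one of them denotes a tree outside $U$, continue with that graph. Otherwise add the proper contexts among $c_0,c_1,c_2$ to $S$ and end the phase. If a lasso is reached, give its word to the word learner as a counterexample.

- *The graph $G$ is a positive counterexample.* We *split* its original vertices one at a time, keeping the denoted tree inside $U$. To split $v$ by a rule $(a,u,e_1,e_2)$, change its letter from $a$ to $+$ and insert a linear vertex labeled $e_i$ on its $i$-th outgoing edge. Then add a new $+$-root. Its successors are the old root and a new linear vertex that is labeled $u$ and leads to $v$. In terms of the pieces at $v$ before the split, the result denotes the tree in (3). Try all rules of $\Delta$ that have the letter of $v$, and keep one for which (3) holds. If there is none, apply Lemma 5 with $Q=S\cup\{1\}$, add the resulting $u,e_1,e_2$ to $S$, and end the phase. If all vertices get split, the chosen rules form a run on $G$. Find an ultimately periodic trace of this run that $\mathcal B$ accepts, and give it to the word learner as a counterexample.

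*Proof of Theorem 6.* We first show that the word learner receives only genuine counterexamples.

In the negative case, the root of the final lasso is either the original root or a vertex labeled $u(v)$ that leads to some $v$. So the word of the lasso is a trace of the given accepting run, and $\mathcal B$ rejects it. Its product is outside $U$, so the word belongs to $W$.

In the positive case, let $G^*$ be the graph after all splits, so that $[G^*]\in U$. In $G^*$, each original vertex satisfies

$$[v]=e_1(v)[v_1]+e_2(v)[v_2].$$

The tree of the original root and all the trees $u(v)[v]$ are summands of $[G^*]$. By Lemma 4(ii), the product of every trace is simulated by $[G^*]$, and hence lies in $U$. The conjecture rejects $[G]$, so $\mathcal B$ accepts some trace. An emptiness test on the product of $\mathcal B$ with the labeled graph finds an ultimately periodic such trace in polynomial time. This trace is accepted by $\mathcal B$ and does not belong to $W$.

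Next we show that a phase which ends adds a new class to $S$.

In the negative case, the two queried graphs denote $c_0(e_1c_1)^\omega$ and $u(e_2c_2)^\omega$. Both are in $U$, while $c_0\,a(c_1,c_2)^\omega$ is not. The rule is therefore not sound for $c_0,c_1,c_2$. As it is sound on $S\cup\{1\}$, some $c_i$ is equivalent to no member of that set.

In the positive case, suppose that $u,e_1,e_2$ were all equivalent to members of $S$. By Lemma 2, those members would form a tuple that is sound on $S\cup\{1\}$ and satisfies (3). This tuple would be a rule of $\Delta$, and the learner would have found it.

It follows that there are fewer than $N$ phases and that $|S|\le3N$. By Theorem 3, each phase has $O(N^2)$ conjectures, all of polynomial size. Every counterexample either ends a phase or advances the word learner. The teacher must therefore accept one of the first $O(N^3)$ conjectures.

Finally, every graph produced from a counterexample has $O(m)$ vertices. Each new context has a definition of size $O(m+N)$ in terms of earlier names, and there are $O(N)$ names. Hence all queries have polynomial size. Computing $\Delta$ and processing a counterexample take polynomially many steps. So does the word learner, since its counterexamples have polynomial length. Parts (a) and (b) are the cases $\Gamma=\Sigma_+$ and $(U,\Gamma)=(L^\forall,\Sigma)$. □

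If the teacher withholds the accepting run, the learner can compute one on a finite unfolding of the counterexample. The bound on equivalence queries is unchanged, but the time bound is no longer guaranteed.

**Use in Compositional Verification:** Let the target be the weakest assumption, that is, the set of environment trees under which $M_1$ satisfies $P$, and suppose that it is regular. A subset query is then an instance of the second premise of the proof rule. If a conjecture fails the second premise, the model checker supplies a negative counterexample. If it fails the first, the model checker supplies a behavior of $M_2$ that the conjecture rejects. One more query shows whether this behavior is a real violation or a positive counterexample. The loop of [11] thus proves or refutes the property within $O(N^3)$ rounds.

## 6 Conclusions and Future Work

Every regular language of infinite trees is determined by a table of lassos whose number of entries is quadratic in the index of the language. This makes the whole class learnable with polynomially many queries. With the queries and witnesses of a model checker, learning infinite trees reduces in polynomial time to learning infinite words.

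Three questions remain open. The first is whether plain membership and equivalence queries suffice for polynomial time when the target is not simulation-closed. The second is whether the index can be replaced by a smaller measure, closer to the size of an automaton. The third is whether the tables of regular languages admit a simple axiomatization, since Proposition 1 recognizes them only by exhaustive search. The algorithms have not been implemented.

## A Appendix

### A.1 Proof of Lemma 4

Suppose that every pair $(s,t)$ of a relation $\mathcal R$ satisfies one of the following conditions.

- (A) $s=s_1+s_2$, with $s_1\mathrel{\mathcal R}t$ and $s_2\mathrel{\mathcal R}t$.
- (B) $s=b(s_1,s_2)$ for some $b\in\Sigma_+$, and $t$ has a summand $b(t_1,t_2)$ with $s_1\mathrel{\mathcal R}t_1$ and $s_2\mathrel{\mathcal R}t_2$.

Then $\mathcal R$ is a simulation. To see this, use induction on the depth of a summand of $s$ whose root is in $\Sigma$. At depth zero, (B) must hold, and it provides the match. At positive depth, $s=s_1+s_2$, and under either condition each $s_i$ is related to a summand of $t$. The induction hypothesis applies, and a summand of a summand of $t$ is a summand of $t$.

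**(i)** Put $t=a(C_1,C_2)^\omega$. Replace $Z$ by the set of all finite sums of the form described in the hypothesis. The new set contains the old one, satisfies the hypothesis, and contains both halves of each of its sums of several terms. Let $\mathcal R$ consist of two kinds of pairs:

1. the pairs $(fz,t')$, where $f$ is a context, $z\in Z$, and $ft$ is a summand of $t'$;
2. the pairs $(s,t')$, where for some $i$ the tree $s$ is a finite sum of trees $cz$ with $c\in X_i$ and $z\in Z$, and $C_it$ is a summand of $t'$.

A pair of the second kind satisfies (A) if its sum has several terms. If the sum has the single term $cz$, the pair is also of the first kind, because $ct$ is a summand of $C_it$.

A pair of the first kind satisfies (B) if $f$ is proper. If $f=1$ and $z$ has several terms, it satisfies (A). If $f=1$ and $z$ is a single term $a(s_1,s_2)$, it satisfies (B), because $t=a(C_1t,C_2t)$.

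**(ii)** Let $\mathcal R$ consist of the pairs $(fs,t')$ such that $s$ is the product along a path from some vertex $v$ and $ft_v$ is a summand of $t'$. If $f$ is proper, (B) holds. If $f=1$, write $s=e_i(v)s'$, where $s'$ is the product along the rest of the path. Since $e_i(v)t_{v_i}$ is a summand of $t_v$, the same pair has a description with the proper context $f=e_i(v)$. So (B) holds again. □

### A.2 Proof of Proposition 1

**Lemma 6.** *If a regular language $L$ has index $N$, then $L^\forall$ has index at most $1+2^{N2^N}$.*

*Proof.* A *resolution* of a tree or context over $\Sigma_+$ is obtained by replacing each $+$-node, from the top down, by one of its children, without passing through infinitely many $+$-nodes in a row. The resolutions of a tree $t$ are exactly the trees $s\preceq t$ over $\Sigma$. A *colored resolution* $g(x_1,\dots,x_k)$ is a resolution whose holes are labeled by variables and which is regular as a labeled tree. It may consist of a single variable.

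Let $M$ be the set of classes of $\sim_L$. For a proper context $c$ over $\Sigma_+$ and a set $X\subseteq M$, let $F_c(X)$ be the set of classes of the contexts $g(d_1,\dots,d_k)$, where $g$ is a colored resolution of $c$ and the class of each $d_j$ is in $X$. By Lemma 2, the class of $g(d_1,\dots,d_k)$ depends only on $g$ and on the classes of the $d_j$.

There are at most $2^{N2^N}$ maps $F_c$. It therefore suffices to assume that $F_c=F_{c'}$ and $u(cw)^\omega\notin L^\forall$, and to deduce that $u(c'w)^\omega\notin L^\forall$.

Take the automaton for the complement of $L^\forall$ described in Section 5. By positional determinacy of parity games [15], it has a regular accepting run on $u(cw)^\omega$ that treats alike all copies of $c$ entered in the same state, and likewise for $w$. This run presents a resolution $s\notin L$ by a finite system of equations:

- The main unknown is defined by a colored resolution of $u$ whose variables are $c$-unknowns.
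- Each $c$-unknown is defined by a colored resolution of $c$ whose variables are $w$-unknowns.
- Each $w$-unknown is defined by a colored resolution of $w$ whose variables are $c$-unknowns.

Keep only the unknowns reachable from the main one. No cycle of equations then has only bare variables as right-hand sides, since such a cycle would give an infinite sequence of chosen $+$-nodes.

Consider the equation $y=g(z_1,\dots,z_k)$ of one $c$-unknown. When $y$ is treated as a hole, the main unknown defines a context $d_0$ and each $z_j$ defines a context $d_j$. The context $g(d_1,\dots,d_k)$ is proper, and as in Lemma 1,

$$s=d_0\,g(d_1,\dots,d_k)^\omega.$$

Apply $F_c=F_{c'}$ to the set of classes of $d_1,\dots,d_k$. We obtain a colored resolution $g'$ of $c'$ with

$$g'(d_1,\dots,d_k)\sim_L g(d_1,\dots,d_k).$$

Replace $g$ by $g'$ in this one equation. Since $g'(d_1,\dots,d_k)$ is proper, no cycle of bare variables appears. By the definition of $\sim_L$, the new solution is still outside $L$. Doing this for each $c$-unknown in turn yields a resolution of $u(c'w)^\omega$ outside $L$. □

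Now let $L$ be a regular language of index at most $B$. By Lemma 6 and Theorem 6(b), neither of which uses Proposition 1, it is recognized by a rule automaton whose size is bounded by a computable function of $B$ and $|\Sigma|$. List all rule automata up to that size and convert them to parity automata. Compute their lasso tables by Theorem 2, discard those of index greater than $B$, and keep one automaton for each table up to isomorphism. By Theorem 4, this is the required list. □
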